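# Block Coordinate Smoothing Is Order-Optimal for High-Dimensional Nonsmooth Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing followed by accelerated stochastic coordinate descent minimizes structured nonsmooth convex functions at rate $O(1/K)$. The constant depends on the chosen smoothing, and it can be polynomial in the number of blocks. We show that the best such constant is the true complexity of the problem. We consider averages of convex losses of linear scores, where the subgradients of the losses lie in an arbitrary compact convex set $U\ni0$ and each block of the data matrix has mean-square operator norm at most one. Let $\Gamma(U)$ be the best block coordinate smoothing constant of the support function of $U$. Among all randomized methods that use $K$ products with individual blocks or their adjoints, the minimax error is $\Theta(\Gamma(U)R/K)$ when a minimizer has norm at most $R$, and $\Theta(\Gamma(U)^2/(\sigma K^2))$ with a $\sigma$-strongly convex quadratic regularizer. The implied constants are absolute. The result holds in unrestricted dimension, for $K$ above a threshold depending on $U$, and only products are counted. The lower bound turns an arbitrary martingale in $U$ into a fixed hard instance. For structured prediction with a transitively symmetric set of binary labelings, it shows that the offline complexity is determined by the Littlestone dimension.

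## 1 Introduction

In this paper we ask whether anything can improve on smoothing when a nonsmooth convex function is minimized one block of variables at a time. Deng, Ho and Rangarajan [DHR13] call a function block coordinate smoothable if, for each $\mu>0$, it has an approximation with error $\delta\mu$ whose $i$-th partial gradient is Lipschitz with constant about $\beta_i/\mu$. They apply accelerated stochastic coordinate descent to a sequence of such approximations and state rates $O(1/K)$ and, under strong convexity, $O(1/K^2)$. With the sampling rule of [AQRY16, NS17], the leading term in the convex case becomes $R\sum_i\sqrt{\delta\beta_i}/K$.

The exponents are familiar, but the value of a coordinate method lies in the constant, which decides whether sampling blocks is better than computing full gradients. The constant $\sum_i\sqrt{\delta\beta_i}$ describes a technique, and there is no evident reason for it to describe the problem. A primal-dual method, a variance-reduced method or a clever adaptive choice of blocks might do better than every smoothing.

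We prove that this does not happen for linear models whose data blocks are bounded in operator norm. For every set $U$ of admissible subgradients, in high dimension and for large $K$, the best smoothing constant equals the minimax constant up to an absolute factor (Theorem 1). The competing methods may be randomized, may choose blocks adaptively, and may perform unlimited computation with the losses. No linear span assumption is made.

The main work is the lower bound. The obstruction to smoothing is a martingale in $U$, whose later directions depend on its earlier random signs. An online adversary can play such a martingale directly. An offline instance is fixed in advance, so a method can explore the later directions first and deduce the earlier signs from them. We prevent this with many long chains that pass from block to block along different routes. Whatever order of blocks a method chooses, it gets ahead on only a limited fraction of them.

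**Related Work:** Smoothing is due to Nesterov [Nes05] and was axiomatized in [BT12]. Coordinate versions appear in [DHR13, FR13, ATFC17, CN24], and primal-dual alternatives in [CERS18]. Our upper bound combines known tools: nonuniform accelerated coordinate descent [AQRY16, NS17], a geometrically decreasing smoothing parameter [AH16], and Pisier's construction of strongly convex functions from martingale inequalities [Pis75].

Matching lower bounds were known for particular geometries. They cover Euclidean bilinear problems [OX21], finite sums [WS16], linear systems with randomized matrix-vector algorithms [DEM26], and block saddle-point problems specified by norm bounds [LG26, NDP+26]. We know of no earlier result that treats a general set $U$. We borrow the classical bidiagonal chain [Nes03], the splitting of a chain between oracles [WS16], and the hiding of a low-rank matrix in Gaussian noise [SER18].

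The closest results in spirit are the universality theorems for online learning [SST11, GSJ24], which show that the best regularizer attains the minimax regret. Such statements need not carry over to offline optimization. Mirror descent can be beaten in nondual geometries [BGMM26], and smoothing can be beaten for entrywise bounded matrix games [KOS25], a normalization different from ours.

## 2 Algorithm and Convergence Analysis

Let $E=E_1\times\dots\times E_p$ be a product of finite-dimensional Euclidean spaces, and let $U\subset E$ be compact and convex with $0\in U$. A *$U$-loss* is a convex function on $E$ whose subgradients all lie in $U$. One example is the support function $h_U(y)=\max_{u\in U}\langle u,y\rangle$. We discard any block on which $U$ vanishes identically. By convexity we can then fix $r\in U$ with $r_i\ne0$ for all $i$.

We study the problem

$$\min_{x=(x_1,\dots,x_p)} f(x)=\frac\sigma2\|x\|^2+g(x),\qquad g(x)=\frac1m\sum_{j=1}^m g_j\big((A_1x_1)_j,\dots,(A_px_p)_j\big).\tag{1}$$

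Each $g_j$ is a $U$-loss, each $x_i$ lies in a Euclidean space, and $A_i$ is a linear map from that space to $E_i^m$. We give $E_i^m$ and $E^m$ the averaged inner product $\frac1m\sum_j\langle y_j,y'_j\rangle$, and we require $\|A_i\|\le1$. Other bounds on $\|A_i\|$ can be absorbed by rescaling the factors of $U$.

A *method* knows everything except the maps $A_i$. It makes $K$ *products*, each of the form $A_i\varphi$ or $A_i^*\varphi$, and then outputs a point $\hat x$. The blocks and vectors may be any measurable functions of earlier replies and a random seed. We consider the infimum over methods of the supremum of $\mathbb Ef(\hat x)-\min f$ over instances of all sizes. We denote it by $\mathrm{Err}^{\rm sc}_K(U,\sigma)$ for a given $\sigma>0$. We denote it by $\mathrm{Err}^{\rm cvx}_K(U,R)$ when $\sigma=0$ and $f$ has a minimizer of norm at most $R$.

**Definition 1 (Smoothing Constant).** *A $(\delta,\beta)$-smoothing of a function $\psi$ on $E$ is a family of differentiable functions $\psi_\mu$, $\mu>0$, such that $\psi\le\psi_\mu\le\psi+\delta\mu$ and $\nabla_i\psi_\mu$ is $(\beta_i/\mu)$-Lipschitz along $E_i$. The smoothing constant of $U$ is*

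$$\Gamma(U)=\inf\Big\{\sum_{i=1}^p\sqrt{2\delta\beta_i}\ :\ h_U\text{ has a }(\delta,\beta)\text{-smoothing}\Big\}.$$

The definition in [DHR13] also asks for monotonicity in $\mu$ and allows constants $L_i+\beta_i/\mu$. Neither changes $\Gamma$. Monotonicity is supplied by Proposition 1 below. The $L_i$ disappear on passing to $\psi_\mu(\mu y)/\mu$ and letting $\mu\to0$, because $h_U$ is homogeneous.

**A Martingale Formula:** Let $\xi$ be a finite-valued random variable and let $\varepsilon_1,\dots,\varepsilon_D$ be independent uniform signs, independent of $\xi$. A *marked martingale* is a sequence

$$u^k=u^{k-1}+\varepsilon_kw^k\in U,\qquad k=1,\dots,D,$$

together with marks $i_k\in\{1,\dots,p\}$. Here $u^0\in U$ is a function of $\xi$, while $w^k$ and $i_k$ are functions of $(\xi,\varepsilon_1,\dots,\varepsilon_{k-1})$. Its *energy* is the vector

$$e_i=\mathbb E\sum_k\mathbf 1[i_k=i]\,\|w^k_i\|^2 .$$

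The set $\mathcal E$ of energies is convex, since $\xi$ can choose between martingales. It is bounded, since orthogonality of increments gives $e_i\le\max_{u\in U}\|u_i\|^2$. For a positive probability vector $\pi$, put $\delta_\pi=\sup_{e\in\mathcal E}\sum_ie_i/\pi_i^2$.

**Proposition 1.** *Every $U$-loss has a $(\delta_\pi,(\pi_i^2/2)_i)$-smoothing by convex functions that is monotone in $\mu$. Moreover,*

$$\Gamma(U)^2=\inf_\pi\delta_\pi=\sup_{e\in\mathcal E}\Big(\sum_ie_i^{1/3}\Big)^3.\tag{2}$$

*Proof.* Following [Pis75], let $V(u)\in[0,\delta_\pi]$ be the supremum of $\sum_ie_i/\pi_i^2$ over marked martingales started at $u$. Prepending one step shows that, whenever $u\pm w\in U$,

$$V(u)\ge\tfrac12V(u+w)+\tfrac12V(u-w)+\|w_i\|^2/\pi_i^2\quad\text{for every }i.\tag{3}$$

For a $U$-loss $\psi$ with conjugate $\psi^*$, define

$$\psi_\mu(y)=\sup_{u\in U}\{\langle u,y\rangle-\psi^*(u)+\mu V(u)\}.\tag{4}$$

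This function is convex, monotone in $\mu$, and lies between $\psi$ and $\psi+\mu\delta_\pi$. Let $d\in E_i$, and write near-maximizers at $y\pm d$ as $u\pm w$. Convexity of $\psi^*$ and (3) give

$$\psi_\mu(y+d)+\psi_\mu(y-d)-2\psi_\mu(y)\le2\sup_w\Big\{\langle w_i,d\rangle-\frac{\mu\|w_i\|^2}{\pi_i^2}\Big\}=\frac{\pi_i^2\|d\|^2}{2\mu}.$$

For a convex function, these bounds imply differentiability and the stated Lipschitz constants. Hence $\Gamma^2\le\delta_\pi$.

Conversely, take a $(\delta,\beta)$-smoothing $\psi_\mu$ of $h_U$ and a marked martingale. Let $Y=\sum_k\varepsilon_kw^k_{i_k}/\beta_{i_k}$, so that each increment lies in a single block. Then

$$\sum_i\frac{e_i}{\beta_i}=\mathbb E\langle u^D,Y\rangle\le\mathbb E\psi_1(Y)\le\delta+\frac12\sum_i\frac{e_i}{\beta_i}.$$

Taking $\pi_i\propto\sqrt{\beta_i}$ gives $\delta_\pi\le2\delta(\sum_i\sqrt{\beta_i})^2$, which proves the first equality in (2). For the second, Hölder's inequality gives $\inf_\pi\sum_ie_i/\pi_i^2=(\sum_ie_i^{1/3})^3$. Sion's minimax theorem, applied on the compact convex closure of $\mathcal E$, exchanges the infimum and the supremum. ∎

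**Examples:** Hinge loss, quantile loss and total variation, with the variables split into blocks of norms $a_i$, are covered by $U=\{(a_1v,\dots,a_pv):\|v\|\le1\}$. Every energy satisfies $\sum_ie_i/a_i^2\le1$. A single step with a random mark attains any vector with equality. Thus $\Gamma=\sum_ia_i$.

For a product of balls of radii $a_i$, the largest energy is $e_i=a_i^2$, so $\Gamma=(\sum_ia_i^{2/3})^{3/2}$.

In hierarchical classification on a binary tree of depth $p$, let block $i$ score the nodes at level $i$. Let $U$ be the convex hull of $0$ and the indicators of root-to-leaf paths. Revealing a random path one level at a time gives $e_i=1/2$, and always $e_i\le1$. So $\Gamma$ has order $p^{3/2}$, which is also the constant for Euclidean smoothing with full gradients.

**Optimization Algorithm:** Let $f_\mu$ be (1) with every $g_j$ smoothed by (4). Its $i$-th block constant is at most $\sigma+\pi_i^2/(2\mu)$. Algorithm 1 runs the method of [AQRY16, NS17] on these functions. If the scores of $x$ and $v$ are stored, an inner iteration needs two products, one with $A_i^*$ and one with $A_i$.

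> **Algorithm 1: Coordinate Descent with Optimal Smoothing**
>
> **Input:** $\sigma>0$, probabilities $\pi$, number of rounds $n$. Set $x=0$.
>
> **for** $\ell=1,\dots,n$ **do**
>
> 1. Set $\mu=2^{-\ell}/\sigma$, $\Lambda=\sigma/\min_i\pi_i^2+1/(2\mu)$, $v=x$ and $\alpha=0$.
> 2. Repeat $\lceil4\sqrt{\Lambda/\sigma}\rceil$ times:
>    - Find $a>0$ with $\Lambda a^2=\alpha+a$. Set $y=(\alpha x+av)/(\alpha+a)$, then $\alpha\leftarrow\alpha+a$.
>    - Draw $i\sim\pi$, and let $d=\nabla_if_\mu(y)$, extended by zero to the other blocks.
>    - Set $x\leftarrow y-d/(\Lambda\pi_i^2)$ and $v\leftarrow v-(a/\pi_i)d$.
>
> **Output:** $x$.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. For every $U$ as above there is $K_0(U)$ such that, for all $K\ge K_0(U)$ and all $R,\sigma>0$,*

$$c\,\frac{\Gamma(U)R}{K}\le\mathrm{Err}^{\rm cvx}_K(U,R)\le C\,\frac{\Gamma(U)R}{K},$$

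$$c\,\frac{\Gamma(U)^2}{\sigma K^2}\le\mathrm{Err}^{\rm sc}_K(U,\sigma)\le C\,\frac{\Gamma(U)^2}{\sigma K^2}.$$

*The upper bounds hold as soon as $K\ge Cp\log(2p)$.*

*Proof of the upper bounds.* Average a near-optimal $\pi$ in (2) with the uniform distribution. Then $\pi_i\ge1/(2p)$ and $\delta:=\delta_\pi\le8\Gamma^2$.

Fix a round and let $x_\mu$ minimize $f_\mu$. The block constants are at most $\Lambda\pi_i^2$, so one iteration, from $(x,v)$ to $(x^+,v^+)$, gives

$$\mathbb Ef_\mu(x^+)\le f_\mu(y)-\sum_i\frac{\|\nabla_if_\mu(y)\|^2}{2\Lambda\pi_i},$$

$$\tfrac12\mathbb E\|v^+-x_\mu\|^2=\tfrac12\|v-x_\mu\|^2+a\langle\nabla f_\mu(y),x_\mu-v\rangle+\frac{a^2}2\sum_i\frac{\|\nabla_if_\mu(y)\|^2}{\pi_i}.$$

Multiply the first relation by $\alpha+a=\Lambda a^2$ and add the second. Using $a(y-v)=\alpha(x-y)$ and convexity, we find that $\alpha(f_\mu(x)-f_\mu(x_\mu))+\frac12\|v-x_\mu\|^2$ does not increase in expectation. After $k$ iterations $\alpha\ge k^2/(4\Lambda)$. By strong convexity, the round divides the expected gap of $f_\mu$ by at least four.

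Let $\Delta_\ell$ be the expected gap of $f$ after round $\ell$, and put $\mu_\ell=2^{-\ell}/\sigma$. Then

$$\Delta_\ell\le\tfrac14(\Delta_{\ell-1}+\mu_\ell\delta)+\mu_\ell\delta .$$

A single martingale step from $u/2$ to $0$ or $u$ shows that $\|u_i\|^2\le4\delta\pi_i^2$ on $U$. Hence $\Delta_0\le\max_U\|u\|^2/(2\sigma)\le2\mu_0\delta$, and by induction $\Delta_\ell\le3\mu_\ell\delta$.

The $n$ rounds use at most $18pn+20\cdot2^{n/2}$ products. Choosing $n=\lfloor2\log_2(K/40)\rfloor$ proves the strongly convex bound. For $\sigma=0$, add the regularizer with $\sigma=\Gamma/(RK)$, which changes the minimum by at most $\Gamma R/(2K)$. ∎

The lower bounds are proved in Section 3. We first draw a consequence for structured prediction. Let $\mathcal H\subset\{0,1\}^p$ be a set of labelings containing $0$, with one block for each coordinate. Its *Littlestone dimension* is the largest depth of a complete binary tree, with nodes labeled by coordinates, in which every branch agrees with some member of $\mathcal H$.

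**Corollary 1.** *Let $U=\operatorname{conv}\mathcal H$, where $\mathcal H$ has Littlestone dimension $d\ge1$ and is invariant under a transitive group of coordinate permutations. Then $\Gamma(U)=\Theta(p\sqrt d)$. Consequently, as $\epsilon\to0$, error $\epsilon$ in the convex case requires and can be reached with $\Theta(p\sqrt d\,R/\epsilon)$ products.*

*Proof.* Follow a uniformly random branch of a tree of depth $d$, and let $u^k$ be the conditional mean of the labeling at its end. Each step moves the marked coordinate by $1/2$. Applying a random element of the group gives $e_i=d/(4p)$, so $\Gamma\ge p\sqrt d/2$.

For the converse, taking $\pi$ uniform in (2), it suffices to show $\mathbb E\sum_k\|w^k\|_\infty^2=O(d)$. We use the following bound of [ABD+21]. For some absolute $C_0\ge1$, and for coordinates $i_t$ that depend only on earlier signs,

$$\mathbb E\max_{u\in\mathcal H}\sum_{t=1}^n\varepsilon_tu_{i_t}\le C_0\sqrt{dn}.$$

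We equalize the step sizes by a random walk, as in [GSJ24]. Let $\eta\le1$ be smaller than every nonzero value of $\|w^k\|_\infty$. Replace each nonzero step by a simple random walk with increments $\pm w^k/\lfloor\|w^k\|_\infty/\eta\rfloor$, stopped when it has moved by $\pm w^k$. This preserves the expected sum of squared step norms. Each small step moves its largest coordinate by an amount in $[\eta,2\eta]$, and we orient its sign in the direction of that move.

Let $\nu$ be the number of small steps. The sum we want is at most $4\eta^2\mathbb E\nu$. Split the steps into groups of $n$, padding the last group with fresh signs. Apply the cited bound to each group conditionally on the past, using the terminal point of the martingale as a candidate maximizer. This gives

$$\eta\,\mathbb E\nu\le C_0\sqrt{dn}\,(\mathbb E\nu/n+1).$$

With $n=\lceil4C_0^2d/\eta^2\rceil$ we obtain $\eta^2\mathbb E\nu\le6C_0^2d$. ∎

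For example, the arcs of a cycle of length $p$ have VC dimension at most three and Littlestone dimension $\Theta(\log p)$. Every method therefore needs order $p\sqrt{\log p}\,R/\epsilon$ products on this class as $\epsilon\to0$.

## 3 Lower Bound Analysis

Both lower bounds follow from one construction. Write $\Gamma=\Gamma(U)$.

**Proposition 2.** *Let $K$ be sufficiently large in terms of $U$, and let $R,\eta>0$. There are random instances with $m$ terms, $x_i\in\mathbb R^m$ and $g\ge0$, such that for every method the following hold with probability tending to one as $m\to\infty$:*

1. *$\|A_i\|\le1$ for all $i$.*
2. *$g(x^\circ)\le\eta R$ for some $x^\circ$ with $\|x^\circ\|\le R$.*
3. *$g(\hat x)\ge\Gamma R/(125K)-\eta\|\hat x\|$.*

Throughout the proof, all parameters other than $m$ are fixed, and limits are in probability.

**Parameters:** By (2), choose a marked martingale of depth $D$ with $(\sum_ie_i^{1/3})^3>\Gamma^2/2$, and let $I=\{i:e_i>0\}$. The choice $\pi_i\propto e_i^{1/3}$ gives $\sum_{i\in I}\pi_i^4/e_i=(\sum_ie_i^{1/3})^{-3}$. So there are positive rational probabilities $\pi_i=B_i/B$ on $I$ with

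$$\sum_{i\in I}\pi_i^4/e_i\le2/\Gamma^2.\tag{5}$$

We next spread the energy evenly in time. Draw an offset $o$ uniformly from $\{1-D,\dots,D-1\}$. At time $a\in\{1,\dots,D\}$, perform step $a-o$ of the martingale if that step exists, and a null step otherwise. Include in $\xi$ the offset and any steps that fall before time $1$. Keeping the same notation for the new martingale, we have

$$\mathbb E\,\mathbf 1[i_a=i]\,\|w_i^a\|^2=\bar e_i:=\frac{e_i}{2D-1}\qquad\text{for every }a.\tag{6}$$

Choose an integer $J$ with $2^J\ge2DB$. Put $M=B^{DJ}$ and $W=\lceil K/D\rceil$. Let $L$ be the least multiple of $B$ with $JL\ge6W$. For $K$ large enough,

$$DJL\le7K\qquad\text{and}\qquad L\ge\frac{4D\bar e_i}{\pi_i^2\|r_i\|^2}\quad(i\in I).\tag{7}$$

**Chains:** Fix a map $\iota:\mathbb Z_B\to I$ that takes each value $i$ exactly $B_i$ times. There is one *cluster* for each $s\in\mathbb Z_B^{DJ}$, so there are $M$ clusters. Each cluster contains $B$ *chains*, indexed by $c\in\mathbb Z_B$.

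Chain $(s,c)$ has $DJ$ *segments*. Its $k$-th segment lies in block $i=\iota(c+s_k)$ and consists of $L\pi_i$ *steps*. Consecutive groups of $J$ segments form *stages* $1,\dots,D$. In each stage, a cluster has exactly

$$\nu_i=JBL\pi_i^2$$

steps in block $i$.

Within a chain, number the steps $t=1,\dots,N$. Let $i(t)$ be the block of step $t$, and let $T_a$ be the last step of stage $a$, with $T_0=0$. We omit the chain from this notation. For $0\le t<N$, *link* $t$ precedes step $t+1$. It is a *relay* if step $t+1$ begins a segment. Otherwise it is *ordinary*, and it inherits the block and stage of its segment.

**Terms:** Draw the $m$ terms independently. Each has a label, some signs, and a point $u_j\in U$. There are two equally likely kinds.

- A *main term* has a label $(s,\xi,\theta)$ with independent entries, where $s$ is a uniform cluster and $\theta$ is uniform in $[0,1)$. It has signs $\varepsilon_1,\dots,\varepsilon_D$, and its point is $u^D$.
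- A *relay term* is labeled by one of the $MBDJ$ relays, chosen uniformly. It has one sign $\varepsilon$, and its point is $r\,\mathbf 1[\varepsilon=1]$.

Let $\mathbf u=(u_j)_j\in E^m$. We now attach vectors to the links.

For each cluster, stage $a$ and block $i$, give the ordinary links disjoint subintervals of $[0,1)$ of length $1/\nu_i$. A main term *belongs* to such a link if it is in that cluster, its $\theta$ lies in that interval, and $i_a=i$. Thus a term belongs to at most one link per stage. The link's vector $v_t^i\in E_i^m$ equals

$$(2M\nu_i/\bar e_i)\,\varepsilon_aw_i^a$$

on the terms that belong to it, and zero elsewhere.

A relay has a vector $v_t^i\in E_i^m$ for every $i\in I$. It equals

$$4MBDJ\,\varepsilon\,r_i/\|r_i\|^2$$

on the terms labeled by that relay, and zero elsewhere. Note that its inner product with $r$, term by term, does not depend on $i$. Finally, set $v_N^i=0$ and $\lambda_i=\sqrt{\bar e_i/(18M\nu_i)}$.

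The law of large numbers, together with (6) and (7), gives

$$\langle\mathbf u,v_t^i\rangle\to1,\qquad\lim\lambda_i\|v_t^i\|\le\tfrac13\qquad(t<N).\tag{8}$$

Vectors of distinct links are asymptotically orthogonal. Indeed, either their supports are disjoint or they involve different increments of the martingale.

**The Instance:** Give every step an independent vector $z_t\sim\mathcal N(0,\mathrm{Id}/m)$ in $\mathbb R^m$. Summing over all chains, define

$$S_ix_i=\lambda_i\sum_{t:\,i(t)=i}\langle z_t,x_i\rangle\,(v_t^i-v_{t-1}^i),\qquad A_i=S_i+\gamma G_i.\tag{9}$$

Here $S_i=0$ for $i\notin I$. The maps $G_i$ are independent of everything else and have independent $\mathcal N(0,1/m)$ entries in orthonormal bases. With probability tending to one, $\|G_i\|\le\sqrt{\dim E_i}+2$. We can therefore fix $\gamma>0$ so small that, on this event,

$$\gamma\|G_i\|\le\tfrac14\qquad\text{and}\qquad\gamma\|G_i\|\max_U\|u\|\le\eta/2.\tag{10}$$

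Put

$$\rho=\frac{\Gamma R}{60KMB},\qquad b=\rho\sum_{\text{chains}}v_0^{i(1)}\in E^m.$$

Main terms have the loss $g_j=h_U$, and on them $b_j=0$. Relay terms have the loss $g_j(y)=\langle r,y+b_j\rangle_+$. These are $U$-losses, and

$$g_j(y)\ge\max\{0,\langle u_j,y+b_j\rangle\}.\tag{11}$$

*Proof of parts 1 and 2.* The $z_t$ are asymptotically orthonormal. By (8), $S_i$ is a difference of two maps of norm at most $1/3+o(1)$. With (10), this proves part 1.

Let $x_i^\circ=(\rho/\lambda_i)\sum_{t:\,i(t)=i}z_t$ for $i\in I$, and let the other blocks be zero. By (5) and (7),

$$\|x^\circ\|^2\to\sum_{i\in I}\frac{MD\nu_i\rho^2}{\lambda_i^2}\le36(\rho MB)^2(DJL)^2\sum_{i\in I}\frac{\pi_i^4}{e_i}\le\frac{3528}{3600}R^2.$$

In $Sx^\circ+b$, the ordinary links and the initial relays cancel up to $o(1)$. What remains is the sum of $\rho(v_t^{i(t)}-v_t^{i(t+1)})$ over the other relays. This vector is orthogonal to $r$ in every term, so its loss is zero. By (10), the noise adds at most $\eta R/2$. ∎

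**Progress Along the Chains:** Pad the method to $DW$ products, and split these into $D$ consecutive *windows* of length $W$. Each chain carries a pointer, which evolves as follows.

At the beginning of window $a$, the pointer of each chain is moved to $T_{a-1}$. A product with $A_i$ or $A_i^*$ advances a pointer from $t$ to $t+1$ exactly when $i(t+1)=i$. If a pointer reaches $T_a$ during window $a$, its cluster becomes *bad*, and all pointers of that cluster move to the ends of their chains permanently. The remaining clusters are *good*. This process depends only on the sequence of blocks queried.

**Lemma 1.** *For every sequence of blocks, at least $M/2$ clusters are good at the end.*

*Proof.* Fix the sequence, a window and $c\in\mathbb Z_B$, and choose the cluster $s$ uniformly. The $J$ segments of the corresponding stage then lie in independent blocks with law $\pi$. Let $X_k$ be the number of products that elapse while the pointer crosses the $k$-th segment, with $X_k=\infty$ if it does not finish in the window.

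Condition on the earlier segments. Suppose block $i$ occurs $n_i$ times among the next $x$ products. Crossing a segment in block $i$ takes $L\pi_i$ occurrences, so

$$\Pr(X_k\le x\mid\text{past})\le\sum_{i\in I}\pi_i\frac{n_i}{L\pi_i}\le\frac xL.$$

Integrating gives $\mathbb E[\exp(-JX_k/W)\mid\text{past}]\le W/(JL)\le1/6$. By Markov's inequality,

$$\Pr(X_1+\dots+X_J\le W)\le\exp(J)\,6^{-J}\le2^{-J}.$$

A union bound over the $D$ windows and $B$ chains finishes the proof. ∎

**Lemma 2.** *Simultaneously for all chains in clusters that are good at the end, $|\langle z_N,\hat x_{i(N)}\rangle|\le o(1)\|\hat x\|$.*

*Proof.* We compare the true experiment with one in which replies depend only on what the pointers have passed. Declare the following data *revealed*:

- the seed, all labels, and all replies so far;
- from the beginning of window $a$, all signs $\varepsilon_{a'}$ of main terms with $a'<a$;
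- for a pointer at $t$, the vectors $z_1,\dots,z_t$ and the signs used by links $0,\dots,t$;
- all data of bad clusters.

In a good cluster, membership in a link of the current stage is determined by revealed data, so this rule is well defined. The losses $g_j$ are determined by the data revealed at the start. For each product, the method first chooses its block and vector, then the pointers advance, and then the reply is given.

By Gram–Schmidt, we may assume that the $k$-th query vector $\varphi_k$ is a unit vector orthogonal to all earlier vectors multiplied by the same map. We write the formulas for a product with $A_i$; for $A_i^*$, take adjoints. The components of the reply along vectors previously multiplied by $A_i^*$ are already known. Let $\Pi_k$ project onto the orthogonal complement of those vectors. The new information is $\zeta_k=\Pi_kA_i\varphi_k$.

Let $Z$ consist of the seed, the terms and all the $z_t$. Given $Z$ and $\zeta_1,\dots,\zeta_{k-1}$, the restriction of $G_i$ to the unexplored subspaces still has its original Gaussian law. Hence, under the true law $\mathsf P$, conditionally,

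$$\zeta_k\sim\mathcal N\big(\Pi_kS_i\varphi_k,\ \gamma^2\Pi_k/m\big).$$

Define a second law $\mathsf Q$ in the same way, but replace $S_i$ by the part $S_i^{(k)}$ of (9) formed by the steps that the pointers have reached after advancing. This part is a function of revealed data. So under $\mathsf Q$, given the revealed data, the unrevealed signs and vectors $z_t$ remain independent with their original laws.

Consider a step $t$ that occurs in $S_i-S_i^{(k)}$. When $\varphi_k$ was chosen, $z_t$ and the links $t-1$ and $t$ were all unrevealed. Indeed, had the pointer been at $t-1$, this product would have advanced it to $t$.

Under $\mathsf Q$, the inner product of an unrevealed $z_t$ with a unit vector determined by revealed data has second moment $1/m$. The entries of an unrevealed link vector are conditionally independent, centered, and bounded independently of $m$. Its inner product with such a unit vector therefore has second moment $O(1/m)$. The number of steps is fixed, so

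$$\kappa_k:=\sqrt m\,\big\|\Pi_k(S_i-S_i^{(k)})\varphi_k\big\|$$

is bounded in $\mathsf Q$-probability.

We claim that any sequence of events determined by $(Z,\zeta_1,\dots,\zeta_k)$ whose $\mathsf Q$-probability tends to zero also has $\mathsf P$-probability tending to zero. For $k=0$ the two laws agree. Assume the claim for $k-1$. Since $\kappa_k$ is a function of $(Z,\zeta_1,\dots,\zeta_{k-1})$, it is also bounded in $\mathsf P$-probability. For any event $F$, the Cauchy–Schwarz inequality and the Gaussian likelihood ratio give

$$\mathsf P(F\mid Z,\zeta_{<k})\le\exp\big(\kappa_k^2/(2\gamma^2)\big)\,\mathsf Q(F\mid Z,\zeta_{<k})^{1/2}.$$

If $\mathsf Q(F)\to0$, the last factor tends to zero under $\mathsf Q$, and hence under $\mathsf P$ by the induction hypothesis. The first factor is bounded in $\mathsf P$-probability. Thus $\mathsf P(F)\to0$, which proves the claim.

In a good cluster, $z_N$ is never revealed. The conclusion of the lemma therefore holds under $\mathsf Q$, and by the claim it holds under $\mathsf P$. ∎

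*Proof of part 3.* Let $\mathbf u'$ agree with $\mathbf u$ on the terms of clusters that are good at the end, and let it vanish on the other terms. By (11),

$$g(\hat x)\ge\langle\mathbf u',b\rangle+\langle\mathbf u',S\hat x\rangle+\gamma\langle\mathbf u',G\hat x\rangle.$$

By (8) and Lemma 1, the first summand is at least $\rho MB/2-o(1)=\Gamma R/(120K)-o(1)$.

In the second summand, a step $t<N$ of a good chain has coefficient $\langle\mathbf u,v_t^{i(t)}-v_{t-1}^{i(t)}\rangle=o(1)$, by (8). Its last step contributes $o(1)\|\hat x\|$, by Lemma 2. Bad chains contribute nothing.

By (10), the third summand is at least $-\eta\|\hat x\|/2$. This completes the proof of Proposition 2. ∎

**Proof of the Lower Bounds in Theorem 1:** Put $\tau=\Gamma/(125K)$.

For $\sigma>0$, apply Proposition 2 with $R=\tau/\sigma$ and $\eta=\tau/10$. Then

$$f(x^\circ)\le0.6\,\frac{\tau^2}{\sigma},\qquad f(\hat x)\ge\frac{\tau^2}\sigma+\frac\sigma2\|\hat x\|^2-\eta\|\hat x\|\ge0.995\,\frac{\tau^2}\sigma.$$

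The error is at least $\tau^2/(3\sigma)$.

For $\sigma=0$, apply Proposition 2 with radius $R'=R/3$ and $\eta=\tau/8$. We add known terms that make the objective coercive. For each sign vector $\omega\in\{\pm1\}^{pm}$, add a term with scores $\tau\langle\omega_i,x_i\rangle r_i/\|r_i\|^2$ and loss $\langle r,\cdot\rangle_+$. Replicate terms so that the old and new families each have weight one half.

For large $K$ we have $\tau\le\min_i\|r_i\|$, so the new maps still have norm at most one. A product with a new map can be simulated by one product with the old map, so Proposition 2 applies to any method for the new instance. By Khintchine's inequality, the new objective satisfies

$$g(x)+\tfrac\tau4\|x\|\le2f(x)\le g(x)+\tfrac\tau2\|x\|.$$

Hence $2f(x^\circ)\le\frac58\tau R'$, while $2f(\hat x)\ge\tau R'$. Since $g\ge0$, a minimizer exists and has norm at most $\frac52R'\le R$. The error is at least $\tau R/16$.

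In both cases, with probability tending to one, the random instance is admissible and the stated error occurs. By Fubini's theorem, some fixed admissible instance produces this error with probability at least one half over the seed. The expected error on that instance is at least half the stated amount. ∎

## 4 Conclusion

For averages of convex losses with data blocks bounded in operator norm, the best block coordinate smoothing determines the minimax error up to an absolute factor, for large $K$ and unrestricted dimension. Adaptive block selection and unlimited work with the losses do not improve its order. Formula (2) thus reduces the complexity of each class of $U$-losses to a martingale calculation.

The result has three limits. It concerns the worst case over all $U$-losses, and the hard instances mix the support function with shifted hinge losses. We give no explicit bound on $K_0(U)$ or on the dimension of those instances. Finally, the smoothing (4) may be expensive to evaluate for a general $U$, so the theorem concerns block products and makes no claim about arithmetic cost.

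## References

[ABD+21] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. *STOC*, 2021. arXiv:2101.09054.

[AH16] Z. Allen-Zhu and E. Hazan. Optimal black-box reductions between optimization objectives. *NIPS*, 2016.

[AQRY16] Z. Allen-Zhu, Z. Qu, P. Richtárik and Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. *ICML*, 2016.

[ATFC17] A. Alacaoglu, Q. Tran-Dinh, O. Fercoq and V. Cevher. Smooth primal-dual coordinate descent algorithms for nonsmooth convex optimization. *NIPS*, 2017.

[BGMM26] B. Bullins, C. Guzmán, D. Martínez-Rubio and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

[BT12] A. Beck and M. Teboulle. Smoothing and first order methods: A unified framework. *SIAM Journal on Optimization*, 22(2):557–580, 2012.

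[CERS18] A. Chambolle, M. J. Ehrhardt, P. Richtárik and C.-B. Schönlieb. Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. *SIAM Journal on Optimization*, 28(4), 2018.

[CN24] F. Chorobura and I. Necoara. Coordinate descent methods beyond smoothness and separability. arXiv:2401.04640, 2024.

[DEM26] M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[DHR13] Q. Deng, J. Ho and A. Rangarajan. Stochastic coordinate descent for nonsmooth convex optimization. *NIPS Workshop on Optimization for Machine Learning*, 2013.

[FR13] O. Fercoq and P. Richtárik. Smooth minimization of nonsmooth functions with parallel coordinate descent methods. Preprint, 2013.

[GSJ24] K. Gatmiry, J. Schneider and S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.

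[KOS25] I. Karmarkar, L. O'Carroll and A. Sidford. Solving zero-sum games with fewer matrix-vector products. *FOCS*, 2025.

[LG26] M. Li and P. Grigas. Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling. arXiv:2602.23727, 2026.

[NDP+26] N. T. Nguyen, I. Dorofeev, I. Podlipnova, Y. Dorn and A. Gasnikov. Complexity of multiblock convex-concave saddle-point problems with general smooth coupling. arXiv:2610.12656, 2026.

[Nes03] Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Springer, 2003.

[Nes05] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103(1):127–152, 2005.

[NS17] Y. Nesterov and S. U. Stich. Efficiency of the accelerated coordinate descent method on structured optimization problems. *SIAM Journal on Optimization*, 27(1):110–123, 2017.

[OX21] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming*, 185:1–35, 2021.

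[Pis75] G. Pisier. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 20:326–350, 1975.

[SER18] M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[SST11] N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. *NIPS*, 2011.

[WS16] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.
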